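\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{A Sharp Independence Threshold for Quantization Errors of
fGn, fBm and Linear Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a purely nondeterministic stationary Gaussian signal, or a causal
linear Gaussian signal started at rest, be uniformly quantized with
step $\Delta$ and without overload. We prove that, as $\Delta\to0$,
the total variation distance between the first $N$ errors and i.i.d.\
uniform noise passes from $0$ to $1$ at
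$\log N\sim4\pi^2\lambda/\Delta^2$. Here $\lambda$ is the value, when
finite, of a shortest-vector problem over integer filters. For fGn and
fBm we find $\lambda$ and the limiting shape of the transition for
every Hurst exponent.
\end{abstract}

\section{Introduction}
\label{sec:1}

Fractional Gaussian noise (fGn) and fractional Brownian motion (fBm)
\cite{MVN} are standard models for signals with long memory. Recorded
data are quantized, and this can bias estimates of the Hurst exponent
$H$ \cite{LL}. It is therefore useful to know when the quantization
errors resemble independent uniform variables.

Li, Li, Chen and Zhang \cite{LLCZ} showed, in a sigma-delta model,
that a single error is asymptotically uniform for fGn and fBm, and
that for fBm the errors are also asymptotically uncorrelated. These
statements involve one or two errors at a time. An estimator uses the
whole record, and we know of no result that determines how long this
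record may be before the dependence among its errors can be detected.

This paper answers that question for uniform quantization without
overload, in the limit of small step $\Delta$. Let $d(N,\Delta)$ be
the total variation distance between the first $N$ errors and $N$
i.i.d.\ uniform variables. For the fGn and fBm of \cite{LLCZ}, under
plain rounding or sigma-delta modulation, we prove that
\begin{equation}
\label{eq:profile}
\sup_{N\ge1}\left|\,d(N,\Delta)-
\erf\sqrt{\tfrac{\kappa}{8}\,N\ee^{-4\pi^2\lambda/\Delta^2}}\,\right|
\longrightarrow0\qquad(\Delta\to0),
\end{equation}
where $\erf x=\frac2{\sqrt\pi}\int_0^x\ee^{-y^2}dy$ and
\begin{equation}
\label{eq:lambdaH}
\lambda=\frac{\Gamma(2-2H)}{\Gamma(\frac32-H)^2}
\min\left\{1,\frac{8(1-H)}{3-2H}\right\}.
\end{equation}
Here $\kappa=2$, except that $\kappa=4$ at $H=5/6$. For exactly sampled
standard fBm and its increments, the constant is
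$\lambda=\min\{1,4-4^H\}$ and the exceptional exponent is $\log_43$
(Theorem~\ref{thm:4}).

These formulas come from general results. Theorem~\ref{thm:1} locates
the threshold for every stationary Gaussian signal with a
log-integrable spectral density, with no smoothness or mixing
assumption, and for every causal linear Gaussian signal started at
rest. Theorem~\ref{thm:2} gives (\ref{eq:profile}) under a logarithmic
decay condition and, for stationary signals, the condition that the
optimal integer filters have finite length. Theorem~\ref{thm:3} gives
the exponential order of the entropy rate of the errors in the
stationary case, and its exact asymptotics under the decay condition.
All results concern the law of the errors, not their joint law with
the signal.

\section{The Discrete-Time Signals}
\label{sec:2}

Let $(W_n)_{n\in\Z}$ be i.i.d.\ $N(0,1)$, and fix a real formal power
series $a(z)=\sum_{j\ge0}a_jz^j$ with $a_0\ne0$. We identify a series
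with its coefficients. We write $\|v\|$ and $u\cdot v$ for the norm and
inner product of $\ell^2$, which we also regard as the Hardy space of
the unit disc. There are two models.

\medskip
\noindent(R) \emph{Signals started at rest.} The series $a$ is
arbitrary, and
\[
X_n=\sum_{j=0}^{n}a_jW_{n-j},\qquad n\ge0 .
\]

\noindent(S) \emph{Stationary signals.} The series $a\in\ell^2$ is an
outer function, and
\[
X_n=\sum_{j=0}^{\infty}a_jW_{n-j}.
\]
Model (S) consists of all centered purely nondeterministic stationary
Gaussian sequences, that is, those having a spectral density $f$ with
$\int\log f>-\infty$ \cite{GS}. We normalize
$f(\omega)=|a(\ee^{\ii\omega})|^2$.

\medskip
Two versions of fGn are in common use. Let $0<H<1$ and
$\alpha=H-\frac12$.

1) The \emph{ARFIMA version}, used in \cite{LLCZ}, is model (R) with
$a=(1-z)^{-\alpha}$. This $a$ is outer, and the corresponding
stationary signal has the covariance \cite{Hos}
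\begin{equation}
\label{eq:arfima}
\gamma(0)=\frac{\Gamma(1-2\alpha)}{\Gamma(1-\alpha)^2},\qquad
\gamma(n)=\frac{n-1+\alpha}{n-\alpha}\,\gamma(n-1)\quad(n\ge1).
\end{equation}

2) The \emph{sampled version} is the sequence of unit increments of
standard fBm. It is model (S) with \cite{MVN,Sin}
\begin{align}
\label{eq:sampled}
\gamma(n)&=\tfrac12\left(|n+1|^{2H}-2|n|^{2H}+|n-1|^{2H}\right),\\
\label{eq:density}
f(\omega)&=c_H|1-\ee^{\ii\omega}|^2\sum_{j\in\Z}|\omega+2\pi j|^{-2H-1},
\qquad c_H>0.
\end{align}
In each version, fBm is the running sum of fGn from time $0$.

\section{The Joint Law of the High-Resolution Quantization Errors}
\label{sec:3}

The white noise model goes back to Bennett \cite{Ben}. Sripad and
Snyder \cite{SS} analyzed it through the Fourier series of the error
density, and Chou and Gray \cite{CG} treated modulo sigma-delta
modulation. Asymptotic decorrelation was proved in \cite{VZ}, and the
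limiting joint law of a fixed number of errors was studied in
\cite{JWW,BW}. Recent work includes an empirical study of the bit depth
needed for whiteness with power-law spectra \cite{KD}, and numerical
methods for the entropy rate of the quantized signal \cite{Mag}.

Our starting point is the theta series bound behind the smoothing
parameter of a lattice \cite{MR}. The closest precedent in method is
the sandpile cutoff theorem of Hough, Jerison and Levine \cite{HJL}.
There too the threshold comes from an $\ell^2$ minimization over
integer data, and frequencies are split into nearly orthogonal
clusters. That work uses decay estimates for a particular Green's
function, whereas Theorem~\ref{thm:1} has no rate of decay available.
Other borrowed ideas are credited where they occur.

We define the normalized error by
\begin{equation}
\label{eq:error}
e(n)=\tfrac12-\left\langle X_n/\Delta+c_n\right\rangle,
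\end{equation}
where $\langle\cdot\rangle$ is the fractional part and the $c_n$ are
deterministic. For $c_n=\frac12$ this is the error of rounding $X_n$
to $\Delta\Z$. If $X$ is the running sum of the input and
$c_n=(n+1)/2$, it is the sigma-delta error of \cite{CG} studied in
\cite{LLCZ}.

Put $\beta=4\pi^2/\Delta^2$. Let $P_N$ be the law of
$(X_n/\Delta)_{0\le n<N}$ on $\T^N=\R^N/\Z^N$, let $U_N$ be the uniform
law, and let $\rho_N=dP_N/dU_N$. The errors differ from this vector by
a translation and a reflection, so
\[
d(N,\Delta)=\tfrac12\int|\rho_N-1|\,dU_N .
\]
This is nondecreasing in $N$. We also put
$D_N=\int\rho_N\log\rho_N\,dU_N$. A superscript R or S specifies the
model when needed.

The constants in our results are
\begin{gather*}
\Lambda=\{ka:k\in\Z[[z]]\}\cap\ell^2,\qquad
\lambda=\inf\{\|v\|^2:0\ne v\in\Lambda\}\in[a_0^2,\infty],\\
\M=\{v\in\Lambda:\|v\|^2=\lambda,\ v_0\ne0\},\qquad \kappa=|\M| .
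\end{gather*}
Thus $\lambda$ is a variant of the squared minimum distance of an
intersymbol interference channel \cite{For}, in which infinite integer
inputs are allowed.

Two elementary facts will be used repeatedly.

\medskip
\noindent(F1) If $q\in\Z[[z]]$ and $q_0=1$, causal convolution with
$q$ is an automorphism of $\T^N$. Hence running sums do not change
$d(N,\Delta)$. Likewise, replacing $a$ by $a/q$ changes none of
$d^{\rm R}$, $D_N^{\rm R}$ and $\Lambda$.

\medskip
\noindent(F2) Given $(W_j)_{j<n}$, the law of
$(X_n,\dots,X_{n+N-1})/\Delta$ modulo $1$ is, in both models, a
translate of $P_N^{\rm R}$. By convexity, any $N$ consecutive errors
are at least as close to uniform as $P_N^{\rm R}$, in total variation,
in relative entropy and in $L^2$.

\subsection{Linear Gaussian Signals: the Threshold}
\label{sec:3.1}

Let $[v]_N$ denote the first $N$ coefficients of $v$, padded with
zeros when convenient. The set $\Lambda_N=\{[ka]_N:k\in\Z[[z]]\}$ is a
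lattice in $\R^N$. Its nonzero vectors have norm at least $|a_0|$, as
their first nonzero coordinate shows. Put $Z_0=1$ and
\[
Z_N(\beta)=\sum_{v\in\Lambda_N}\ee^{-\beta\|v\|^2},\qquad
A_N(\beta)=\sum_{v\in\Lambda_N,\ v_0\ne0}\ee^{-\beta\|v\|^2}.
\]
In particular $A_1=2\sum_{m\ge1}\ee^{-\beta a_0^2m^2}$. We need three
lemmas. The first controls a long block by a short one.

\begin{lemma}
\label{lem:1}
In both models $1+4d(N,\Delta)^2\le\int\rho_N^2\,dU_N\le Z_N$. For all
$N,L\ge1$,
\begin{equation}
\label{eq:theta}
\log Z_N\le NA_1\qquad\text{and}\qquad\log Z_N\le LA_1+NA_L .
\end{equation}
\end{lemma}

\begin{proof}
In model (R),
\[
\sum_{j<N}k_jX_{N-1-j}=\sum_{j<N}(ka)_jW_{N-1-j}.
\]
So the Fourier coefficients of $\rho_N$ are $\ee^{-\beta\|v\|^2/2}$,
$v\in\Lambda_N$. The first assertion follows from Parseval's identity,
(F2) and the Cauchy--Schwarz inequality.

The vectors of $\Lambda_n$ with $v_0=0$ form
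$\{0\}\times\Lambda_{n-1}$, so $Z_n=Z_{n-1}+A_n$. Let $n\ge L$. Once
the first $L$ coordinates of $v\in\Lambda_n$ are fixed, the others run
through a translate of $\Lambda_{n-L}$. By Poisson summation, the
Gaussian sum over a translated lattice has positive Fourier
coefficients as a function of the translation, so it is largest at
translation zero. Therefore $A_n\le A_LZ_{n-L}\le A_LZ_{n-1}$, and
\[
Z_n\le(1+A_L)Z_{n-1}\qquad(n\ge L).
\]
The case $L=1$ gives the first bound in (\ref{eq:theta}). Using that
case for $n<L$ and the general case for $n\ge L$ gives the second.
\end{proof}

Let $\lambda_L=\min\{\|v\|^2:v\in\Lambda_L,\ v_0\ne0\}$. This is the
analogue of the column distance of a convolutional code \cite{JZ}.

\begin{lemma}
\label{lem:2}
We have $\lambda_L\uparrow\lambda$. If $\lambda<\infty$, then $\M$ is
finite and nonempty, and there is $\lambda'>\lambda$ with the following
property. For all large $L$, every $u\in\Lambda_L$ with $u_0\ne0$ and
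$\|u\|^2<\lambda'$ equals $[v]_L$ for some $v\in\M$.
\end{lemma}

\begin{proof}
Each nonzero element of $\Lambda$ is $z^jv$ with $v\in\Lambda$ and
$v_0\ne0$. Truncation therefore gives
$\lambda_L\le\lambda_{L+1}\le\lambda$.

Let $L_n\to\infty$, and let $u^n\in\Lambda_{L_n}$ have bounded norms
and $u_0^n\ne0$. For each $m$, the vectors $[u^n]_m$ eventually lie in
a fixed finite subset of $\Lambda_m$. Pass to a subsequence along
which every coordinate is eventually constant, and call the limit $v$.
Then $v/a\in\Z[[z]]$, $v_0\ne0$ and $\|v\|\le\liminf\|u^n\|$. Taking
$u^n$ to attain $\lambda_{L_n}$ shows that $\lambda_L\to\lambda$, and
that $\M\ne\emptyset$ when $\lambda<\infty$.

Suppose in addition that $\limsup\|u^n\|^2\le\lambda<\infty$. Then
$v\in\M$ and $\|u^n\|\to\|v\|$, so the weak convergence $u^n\to v$ is
strong. The vectors $u^n-[v]_{L_n}\in\Lambda_{L_n}$ eventually have
norm below $|a_0|$, and hence vanish. If no $\lambda'$ existed, we
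could choose the $u^n$ so as to contradict this. The same argument
without truncation shows that every sequence in $\M$ has a constant
subsequence, so $\M$ is finite.
\end{proof}

When $\lambda<\infty$ we may thus define
\[
\tau(n)=\max_{v\in\M}\sum_{j\ge n}v_j^2,
\]
and $\tau(n)\to0$.

The third lemma rests on a theorem of Cantor \cite{Can}, extending work
of Salem: \emph{a quotient of two bounded analytic functions on the
unit disc that is regular at $0$ and has integer Taylor coefficients
is rational.} Let $\mathcal Q$ be the set of $q\in\Z[z]$ with $q(0)=1$
all of whose zeros are roots of unity. It includes $q=1$.

\begin{lemma}
\label{lem:3}
Let $a\in\ell^2$ be outer. Then $\Lambda$ consists of the functions
$ap/q$ with $p\in\Z[z]$, $q\in\mathcal Q$ and
$\int|p/q|^2f<\infty$. One may take $p$ and $q$ without common zeros.
\end{lemma}

\begin{proof}
Let $v=ka\in\Lambda$. Functions in the Hardy space are quotients of
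bounded analytic functions \cite{Dur}, so $k=v/a$ is rational by
Cantor's theorem. By Fatou's lemma on rational series with integer
coefficients \cite{Ber}, $k=p/q$ with $p,q\in\Z[z]$ coprime and
$q(0)=1$. As $a$ has no zeros in the open disc, $k$ has no poles
there. The reciprocal polynomial of $q$ is thus monic, with nonzero
roots in the closed disc. By Kronecker's theorem these are roots of
unity.

Conversely, each $q\in\mathcal Q$ is outer and $1/q\in\Z[[z]]$. So
$ap/q$ lies in the Smirnov class, and it belongs to $\ell^2$ as soon
as its boundary values are square integrable \cite{Dur}.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}
\label{thm:1}
Fix a signal of type {\rm(R)} or {\rm(S)}. Let $\Delta\to0$ and
$N=N(\Delta)$.
\begin{itemize}
\item[\rm(a)] If $\limsup\Delta^2\log N<4\pi^2\lambda$, then
$d(N,\Delta)\to0$. The same holds for any $N$ consecutive errors,
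uniformly in the starting time.
\item[\rm(b)] If $\liminf\Delta^2\log N>4\pi^2\lambda$, then
$d(N,\Delta)\to1$.
\end{itemize}
In model {\rm(S)}, $\lambda$ is finite and
\begin{equation}
\label{eq:variational}
\lambda=\min_{0\ne p\in\Z[z],\ q\in\mathcal Q}\ \frac1{2\pi}
\int_{-\pi}^{\pi}\left|\frac{p(\ee^{\ii\omega})}{q(\ee^{\ii\omega})}
\right|^2f(\omega)\,d\omega .
\end{equation}
\end{theorem}

\begin{proof}
Formula (\ref{eq:variational}) follows from Lemmas~\ref{lem:2}
and~\ref{lem:3}, since $a\in\Lambda$. For (a), fix $L$ with
$\lambda_L>\limsup\beta^{-1}\log N$. For $\beta\ge1$,
\begin{equation}
\label{eq:AL}
A_L(\beta)\le A_L(1)\,\ee^{-(\beta-1)\lambda_L}.
\end{equation}
Hence $LA_1+NA_L\to0$, and Lemma~\ref{lem:1} and (F2) apply.

For (b) we construct a test in four steps. By monotonicity we may
assume $N=\lceil\ee^{\beta(\lambda+3\epsilon)}\rceil$ for a fixed
$\epsilon>0$.

\medskip
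i) \emph{Filtering.} Choose $v=ka\in\M$, and put
\[
\zeta_n(x)=\exp\Big(2\pi\ii\sum_{j=0}^nk_jx_{n-j}\Big),
\qquad x\in\T^N,\quad0\le n<N.
\]
Since $k_0\ne0$, the $\zeta_n$ are independent and uniform on the
circle under $U_N$. Let $Y$ be given by the same formula as $X$, with
$v$ in place of $a$, and let $G_n=\sum_{j\le n}k_jX_{n-j}-Y_n$. At
$x=X/\Delta$ we have
\[
\zeta_n=\exp\big(\ii\sqrt\beta\,(Y_n+G_n)\big).
\]
From now on $Y$ and $G$ are regarded as vectors in $\R^N$.

In model (R), $G=0$. In model (S), write $k=p/q$ as in
Lemma~\ref{lem:3}, and let $n_0=\max(\deg p,\deg q)$. From $qk=p$ and
$qv=pa$ we get $\sum_jq_jG_{n-j}=0$ for $n\ge n_0$. Also, $k_j$ grows
at most polynomially. So in both models $G$ lies in a deterministic
subspace of bounded dimension, and $\E\|G\|^2\le N^{O(1)}$.

\medskip
ii) \emph{Removing the large eigenvalues.} The covariance matrix
$\Sigma$ of $Y$ satisfies
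$|\Sigma_{mn}|\le\sqrt{\lambda\tau(|m-n|)}\le\lambda$. Let $\Pi$ be its
spectral projection for the eigenvalues above
$K=\ee^{\beta(\lambda+\epsilon)}$. Then
\[
\operatorname{rank}\Pi\le\lambda N/K=O(\ee^{2\beta\epsilon}).
\]
Write $Y''=\Pi Y$ and $Y'=Y-Y''$, with covariances $\Sigma''$ and
$\Sigma'$. We have $\Sigma=\Sigma'+\Sigma''$ and
\begin{equation}
\label{eq:HS}
\sum_{m,n}(\Sigma'_{mn})^2\le K\operatorname{tr}\Sigma
\le\lambda N^2\ee^{-2\beta\epsilon}.
\end{equation}

The part of $Y$ formed with $v_0,\dots,v_{h-1}$ has a covariance of
operator norm at most $(\sum_{j<h}|v_j|)^2\le h\lambda$. The remainder
has mean square norm at most $N\tau(h)$. So for every $h$,
\[
\operatorname{tr}\Sigma''=\E\|\Pi Y\|^2
\le2h\lambda\operatorname{rank}\Pi+2N\tau(h).
\]
It follows that $\operatorname{tr}\Sigma''=o(N)$, so the set
$I=\{n:\Sigma''_{nn}\le\epsilon/4\}$ has $(1-o(1))N$ elements. Now fix
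$h$ with $\sqrt{\lambda\tau(h)}\le\epsilon/4$. Then
\begin{equation}
\label{eq:offdiag}
|\Sigma'_{mn}|\le\epsilon/2\qquad(m,n\in I,\ |m-n|\ge h).
\end{equation}

\medskip
iii) \emph{A statistic that is large under $P_N$.} Put
$w_n=\ee^{\beta\Sigma'_{nn}/2}\le\ee^{\beta\lambda/2}$ and
\[
F(y)=\sum_{n\in I}w_n\,\zeta_n\,\ee^{-\ii\sqrt\beta\,y_n},
\qquad y\in\R^N.
\]
At $x=X/\Delta$, the variable
$F(Y''+G)=\sum_{n\in I}w_n\ee^{\ii\sqrt\beta Y'_n}$ has mean $|I|$. By
(\ref{eq:offdiag}), (\ref{eq:HS}) and Cauchy--Schwarz, its variance is
\begin{align*}
\sum_{m,n\in I}\big(\ee^{\beta\Sigma'_{mn}}-1\big)
&\le2hN\ee^{\beta\lambda}
+\beta\ee^{\beta\epsilon/2}\sum_{m,n}|\Sigma'_{mn}|\\
&\le2hN\ee^{\beta\lambda}
+\sqrt\lambda\,\beta\ee^{-\beta\epsilon/2}N^2=o(N^2).
\end{align*}
Thus $F(Y''+G)/N\to1$ in probability.

\medskip
iv) \emph{Searching over the unobserved part.} The vector $Y''+G$ lies
in a deterministic subspace of dimension $O(\ee^{2\beta\epsilon})$.
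For a suitable constant $C$, it lies in the ball of radius $N^C$ of
that subspace with probability tending to $1$. This ball has a
$1/N$-net $\mathcal N$ with
$\log|\mathcal N|=O(\beta\ee^{2\beta\epsilon})$. Moving $y$ by at most
$1/N$ changes $F(y)$ by at most
$\sqrt\beta\,\ee^{\beta\lambda/2}=o(N)$. Hence the set
\[
\mathcal E=\Big\{x\in\T^N:\max_{y\in\mathcal N}
\operatorname{Re}F(y)\ge N/2\Big\}
\]
satisfies $P_N(\mathcal E)\to1$. Under $U_N$, each
$\operatorname{Re}F(y)$ is a sum of at most $N$ independent centered
variables bounded by $\ee^{\beta\lambda/2}$. Hoeffding's inequality
gives
\[
U_N(\mathcal E)\le|\mathcal N|\exp\big(-N\ee^{-\beta\lambda}/8\big)
\le\exp\big(O(\beta\ee^{2\beta\epsilon})-\ee^{3\beta\epsilon}/8\big)
\to0 .\qedhere
\]
\end{proof}

The denominators in (\ref{eq:variational}) cannot be dropped. For
$X_n=W_n-W_{n-1}$, every nonzero finite integer combination of samples
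has variance at least $2$, yet $q=1-z$ gives $\lambda=1$.

\subsection{Linear Gaussian Signals: the Transition and the Entropy Rate}
\label{sec:3.2}

To describe the transition itself we assume
\begin{equation}
\label{eq:B}
\lambda<\infty\qquad\text{and}\qquad\tau(n)\log n\to0 .
\end{equation}
This resembles Berman's condition for Gaussian maxima \cite{Berman}.
The last step of the next proof identifies a likelihood ratio from its
second moment, as in the small subgraph conditioning method of
Robinson and Wormald; see \cite{Jan}.

\begin{theorem}
\label{thm:2}
Fix a signal of type {\rm(R)} or {\rm(S)} satisfying
{\rm(\ref{eq:B})}. In model {\rm(S)}, assume also that $v/a$ is a
polynomial for each $v\in\M$. Then {\rm(\ref{eq:profile})} holds.
Moreover, if $\Delta\to0$ and
$\kappa N\ee^{-\beta\lambda}\to s\in(0,\infty)$, then $D_N\to s/2$.
\end{theorem}

\begin{proof}
The distance $d$ is monotone in $N$, and $\erf\sqrt{s/8}$ increases
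continuously from $0$ to $1$. So it is enough to treat the case
$\kappa N\ee^{-\beta\lambda}\to s\in(0,\infty)$. By (\ref{eq:B}),
$\beta\tau(\lceil\ee^{\epsilon\beta}\rceil)\to0$ for each
$\epsilon>0$. Letting $\epsilon$ decrease slowly, we find integers
$L=L(\beta)$ with
\[
L\to\infty,\qquad L=\ee^{o(\beta)},\qquad\beta\tau(L)\to0 .
\]

i) \emph{The second moment.} Take $\lambda'$ from Lemma~\ref{lem:2},
and fix $\theta\in(0,1)$ with $(1-\theta)\lambda'>\lambda$. Separating
the truncations of elements of $\M$ from the other vectors gives
\[
A_L(\beta)\le\kappa\,\ee^{-\beta(\lambda-\tau(L))}
+\ee^{-(1-\theta)\beta\lambda'}Z_L(\theta\beta).
\]
Here $\log Z_L(\theta\beta)\le LA_1(\theta\beta)\to0$. Thus
$A_L\le(\kappa+o(1))\ee^{-\beta\lambda}$, and Lemma~\ref{lem:1} yields
\begin{equation}
\label{eq:second}
\limsup\int\rho_N^2\,dU_N\le\ee^{s}.
\end{equation}

ii) \emph{A statistic and its moments.} Let
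$\mathcal V=\{z^jv:v\in\M,\ 0\le j<N-L\}$. This is a symmetric set of
$\kappa(N-L)$ vectors. For $u=ka\in\mathcal V$ put
\[
\chi_u(x)=\exp\Big(2\pi\ii\sum_{j<N}k_jx_{N-1-j}\Big),\qquad
T=\ee^{-\beta\lambda/2}\sum_{u\in\mathcal V}\chi_u .
\]
The function $T$ is real. At $x=X/\Delta$ we have
$\chi_u=\exp(\ii\sqrt\beta\sum_j\hat u_jW_{N-1-j})$. In model (R),
$\hat u=[u]_N$. In model (S), $\hat u=u$ for large $L$, because then
$\deg k<N$. In both cases
$|\hat u\cdot\hat u'-u\cdot u'|\le\tau(L)$ for $u,u'\in\mathcal V$.
Hence, for fixed $m$,
\begin{equation}
\label{eq:momP}
\int T^mdP_N=(1+o(1))\sum_{u^1,\dots,u^m\in\mathcal V}
\ee^{-\beta(m\lambda+\|u^1+\dots+u^m\|^2)/2}.
\end{equation}
The character $\prod_i\chi_{u^i}$ is trivial exactly when
$[\sum_iu^i]_N=0$. In that case
$\|\sum_iu^i\|^2\le m^2\tau(L)<\lambda$ for large $\beta$, which forces
$\sum_iu^i=0$. So $\int T^mdU_N$ is the sum in (\ref{eq:momP})
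restricted to $\sum_iu^i=0$.

\medskip
iii) \emph{Clusters.} Put $\eta=\tau(L)+2\beta^{-2}$, so that
$\beta\eta\to0$. Call $u,u'\in\mathcal V$ adjacent if
$|u\cdot u'|>\eta$. For large $\beta$, each $u$ is adjacent to
$\pm u$. For $v,w\in\M$,
\[
z^iv\cdot z^jw=z^iv\cdot z^j[w]_L+z^i[v]_L\cdot z^j(w-[w]_L)
+z^i(v-[v]_L)\cdot z^j(w-[w]_L).
\]
The last term is at most $\tau(L)$ in modulus. The vectors $[v]_L$ and
$[w]_L$ have $\ell^1$ norm at most $\sqrt{L\lambda}$. By Young's
inequality, each of the first two terms, as a function of $j$, has sum
of squares at most $L\lambda^2$. Each $u$ therefore has at most
$2\kappa L\lambda^2\beta^4=\ee^{o(\beta)}$ adjacent vectors.

Given $(u^1,\dots,u^m)$, adjacency splits $\{1,\dots,m\}$ into
connected components $B$. Put $u^B=\sum_{i\in B}u^i\in\Lambda$. Then
\[
\Big|\,\big\|\textstyle\sum_iu^i\big\|^2-\sum_B\|u^B\|^2\Big|
\le m^2\eta .
\]
So the summand in (\ref{eq:momP}) is, up to a uniform factor $1+o(1)$,
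the product of the weights $\ee^{-\beta(|B|\lambda+\|u^B\|^2)/2}$.
Also, for large $\beta$, $\sum_iu^i=0$ if and only if every $u^B=0$.

A singleton, or a pair of the form $(u,-u)$, has weight
$\ee^{-\beta\lambda}$ and can be chosen in $|\mathcal V|$ ways. Each of
these two types has total weight tending to $s$. Every other component
has $|B|\lambda+\|u^B\|^2\ge3\lambda$. There are at most
$N\ee^{o(\beta)}$ connected choices of $(u^i)_{i\in B}$, so these other
components have total weight at most
$\ee^{-\beta\lambda/2+o(\beta)}$. Finally, when all components are of
the first two types, the requirement that they be mutually nonadjacent
removes a fraction at most $\ee^{o(\beta)}/N$ of the choices.

It follows that $\int T^mdP_N$ tends to the sum of
$s^{\#\text{blocks}}$ over all partitions of $\{1,\dots,m\}$ into
singletons and pairs. Likewise $\int T^mdU_N$ tends to the same sum
over partitions into pairs. By the method of moments, $T$ converges in
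law to $N(s,s)$ under $P_N$ and to $N(0,s)$ under $U_N$.

\medskip
iv) \emph{The likelihood ratio.} Let $\xi\sim N(0,s)$, and let
$g(x)=\ee^{x-s/2}$ be the density of $N(s,s)$ with respect to
$N(0,s)$. Note that $\E g(\xi)^2=\ee^s$. With $g_M=\min(g,M)$, step
iii) and (\ref{eq:second}) give
\begin{align*}
\limsup\int\big(\rho_N-g_M(T)\big)^2dU_N
&\le\ee^s-2\E\,g(\xi)g_M(\xi)+\E\,g_M(\xi)^2\\
&=\E\big(g(\xi)-g_M(\xi)\big)^2 .
\end{align*}
The right side tends to $0$ as $M\to\infty$. Hence, under $U_N$,
$\rho_N$ converges in law to $g(\xi)$. Since $\rho_N$ is bounded in
$L^2$, both $|\rho_N-1|$ and $\rho_N\log\rho_N$ are uniformly
integrable. Therefore
\[
d(N,\Delta)\to\tfrac12\E|g(\xi)-1|=\erf\sqrt{s/8},\qquad
D_N\to\E\,g(\xi)\log g(\xi)=s/2 .\qedhere
\]
\end{proof}

The differential entropy of $(e(0),\dots,e(N-1))$, in nats, is $-D_N$.
The two theorems above also control its limit per sample, in which
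$N\to\infty$ before $\Delta\to0$.

\begin{theorem}
\label{thm:3}
In model {\rm(S)}, the entropy rate
$\bar h(\Delta)=-\lim_ND_N/N$ of the errors exists, and
$\Delta^2\log(-\bar h(\Delta))\to-4\pi^2\lambda$ as $\Delta\to0$. If
{\rm(\ref{eq:B})} holds, then
\[
\bar h(\Delta)=-\left(\frac\kappa2+o(1)\right)
\ee^{-4\pi^2\lambda/\Delta^2}.
\]
\end{theorem}

\begin{proof}
i) Fix $\Delta$. The sequence $D_N^{\rm S}$ is superadditive, by
stationarity and subadditivity of entropy. The sequence $D_N^{\rm R}$
is subadditive, by the chain rule and (F2). Also by (F2),
$D_N^{\rm R}-D_N^{\rm S}$ is the mutual information between the first
$N$ errors of the stationary signal and $(W_j)_{j<0}$. Let $C_N$ be
the covariance matrix of $(X_0,\dots,X_{N-1})$. The data processing
inequality gives
\[
0\le D_N^{\rm R}-D_N^{\rm S}\le\tfrac12\log\det C_N-N\log|a_0|=o(N).
\]
The last equality is Szeg\H{o}'s theorem
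$N^{-1}\log\det C_N\to\frac1{2\pi}\int\log f=\log a_0^2$ \cite{GS}. By
Fekete's lemma, both sequences divided by $N$ converge to $-\bar h$,
and
\begin{equation}
\label{eq:sandwich}
D_N^{\rm S}/N\le-\bar h\le D_N^{\rm R}/N\qquad\text{for every }N.
\end{equation}

ii) Jensen's inequality gives $D_N^{\rm R}\le\log Z_N$. So
$-\bar h\le A_L$ for every $L$, by Lemma~\ref{lem:1}. With
(\ref{eq:AL}) and Lemma~\ref{lem:2}, this gives
$\limsup\beta^{-1}\log(-\bar h)\le-\lambda$. For the reverse
inequality take $N=\lceil\ee^{\beta(\lambda+\epsilon)}\rceil$ in
(\ref{eq:sandwich}). By Pinsker's inequality and
Theorem~\ref{thm:1}(b), $D_N^{\rm S}\ge2d(N,\Delta)^2\to2$. Now let
$\epsilon\to0$.

iii) Assume (\ref{eq:B}). Write the elements of $\M$ as $ap_i/q_i$
with $p_i,q_i$ coprime, as in Lemma~\ref{lem:3}. Let $q\in\mathcal Q$
be the least common multiple of the $q_i$. At each zero of $q$, some
$q_i$ vanishes to the same order while $p_i$ does not vanish. Hence
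$f/|q|^2$ is integrable, and $a/q$ is an outer function in $\ell^2$.
By (F1) and step i), replacing $a$ by $a/q$ changes neither $\Lambda$
nor $\bar h$. After this replacement, $v/a$ is a polynomial for every
$v\in\M$. Theorem~\ref{thm:2} then applies to both models. With
$N=\lceil\ee^{\beta\lambda}\rceil$ it gives
$D_N^{\rm S},D_N^{\rm R}\to\kappa/2$, and (\ref{eq:sandwich})
completes the proof.
\end{proof}

\subsection{fGn and fBm Signals}
\label{sec:3.3}

For fractional signals the shortest-vector problem can be solved
exactly. Given a covariance $\gamma$, put
$Q(k)=\sum_{i,j}k_ik_j\gamma(i-j)$. Part (b) of the next lemma uses
the classical representation of a convex sequence by triangular
kernels, as in P\'olya's criterion.

\begin{lemma}
\label{lem:4}
Let $k\in\Z[z]$ with $k_0\ne0$.
\begin{itemize}
\item[\rm(a)] Suppose that $\gamma(n)<0$ for $n\ge1$ and
$\sum_{n\in\Z}\gamma(n)=0$. Then $Q(k)\ge Q(1)$, with equality only
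for $k=\pm1$.
\item[\rm(b)] Suppose that $\gamma(n)\to0$ and
$J(n)=\gamma(n-1)-2\gamma(n)+\gamma(n+1)>0$ for $n\ge1$. If
$k(1)\ne0$, then $Q(k)\ge Q(1)$, with equality only for $k=\pm1$. If
$k(1)=0$, then $Q(k)\ge Q(1-z)$, with equality only for $k=\pm(1-z)$.
\end{itemize}
\end{lemma}

\begin{proof}
A nonzero integer polynomial $p$ satisfies $\|p\|^2\ge|p(1)|$, and it
satisfies $\|p\|^2\ge2$ if $p(1)=0$.

(a) Expanding the squares gives
$Q(k)=\sum_{n\ge1}|\gamma(n)|\,\|(1-z^n)k\|^2$. Each squared norm is
at least $2$, which is its value for $k=1$. Equality for some
$n>\deg k$ forces $\|k\|=1$.

(b) Summing twice gives $\gamma(m)=\sum_{n\ge1}J(n)(n-|m|)_+$. With
$\sigma_n=1+z+\dots+z^{n-1}$, this means that
\[
Q(k)=\sum_{n\ge1}J(n)\,\|\sigma_nk\|^2 .
\]
If $k(1)\ne0$, then $\|\sigma_nk\|^2\ge n=\|\sigma_n\|^2$, and
equality at $n=1$ forces $k=\pm1$. If $k(1)=0$, then
$\|\sigma_nk\|^2\ge2=\|\sigma_n(1-z)\|^2$. Equality at $n=1$ forces
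$k=\pm(1-z^j)$, and equality at $n=2$ then forces $j=1$.
\end{proof}

Let $X$ now be obtained from fGn by $r\ge0$ running sums. Plain
rounding of fGn and fBm corresponds to $r=0$ and $r=1$. Their
sigma-delta modulation corresponds to $r=1$ and $r=2$.

\begin{theorem}
\label{thm:4}
For each fixed $H\in(0,1)$ and $r\ge0$, the limit
{\rm(\ref{eq:profile})} holds with the following constants.
\begin{itemize}
\item[\rm(a)] In the ARFIMA version, $\lambda$ is given by
{\rm(\ref{eq:lambdaH})}. We have $\kappa=4$ if $H=5/6$, and $\kappa=2$
otherwise.
\item[\rm(b)] In the sampled version, $\lambda=\min\{1,4-4^H\}$. We
have $\kappa=4$ if $H=\log_43$, and $\kappa=2$ otherwise.
\end{itemize}
The same limit holds for any $N$ consecutive errors, uniformly in the
starting time.
\end{theorem}

\begin{proof}
Let $a$ be the outer filter of the fGn. In both versions
\[
f(\omega)=|1-\ee^{\ii\omega}|^{1-2H}\phi(\omega),
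\]
where $\phi$ is positive and Lipschitz on the circle. Indeed $\phi=1$
in the ARFIMA version, and in the sampled version this is read off
from (\ref{eq:density}). A pole of $k$ on the circle would make
$|k|^2f$ nonintegrable, even at $z=1$, because $-1-2H<-1$. By
Lemma~\ref{lem:3}, $\Lambda=a\,\Z[z]$, and $\|ka\|^2=Q(k)$. We find the
minimizers in three cases.

i) Let $H<\frac12$. Then $\gamma(n)<0$ for $n\ge1$, by
(\ref{eq:arfima}) or by the strict concavity of $x^{2H}$. The density
$f$ is continuous and $f(0)=0$. Fej\'er's theorem and monotone
convergence give $\sum_{n\in\Z}\gamma(n)=0$. So Lemma~\ref{lem:4}(a)
applies.

ii) Let $H=\frac12$. Then $Q(k)=\|k\|^2$, and the minimizers with
$k_0\ne0$ are $\pm1$.

iii) Let $H>\frac12$. We check the hypotheses of Lemma~\ref{lem:4}(b).
The Riemann--Lebesgue lemma gives $\gamma(n)\to0$. In the ARFIMA
version, the ratios $\gamma(n)/\gamma(n-1)=1-(1-2\alpha)/(n-\alpha)$
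are positive and strictly increasing. So $\gamma$ is strictly
log-convex on $n\ge0$, and $J(n)>0$. In the sampled version, $2J(n)$ is
the fourth central difference of $|x|^{2H}$ at $n$. It is positive for
$n\ge2$, because $x^{2H}$ has a positive fourth derivative on
$(0,\infty)$. Finally $2J(1)=9^H-4\cdot4^H+7$. This vanishes at $H=1$,
and it is strictly decreasing for $H\le1$ because
$\frac94\log9<4\log4$. Hence $J(1)>0$.

In all three cases $\M\subset\{\pm a,\pm(1-z)a\}$ and
\[
\lambda=\min\{\gamma(0),\,2\gamma(0)-2\gamma(1)\},
\]
with $\kappa=4$ when the two entries agree and $\kappa=2$ otherwise.
Substituting (\ref{eq:arfima}) and (\ref{eq:sampled}) gives the stated
constants.

Next we verify (\ref{eq:B}). Write $a=(1-z)^{-\alpha}b$, where $b$ is
outer and $|b|^2=\phi$. By Privalov's theorem, conjugation preserves
H\"older continuity of order $\frac12$, so $b$ has this regularity on
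the circle. Its Fej\'er means therefore converge uniformly at rate
$O(n^{-1/2})$; see \cite{Zyg} for both facts. The coefficients of
$(1-z)^{-\alpha}$ are $O(j^{\alpha-1})$, so its partial sums converge
in $\ell^2$ at rate $O(n^{H-1})$. The product of the two approximations
is a polynomial of degree at most $2n$ within $O(n^{-1/2}+n^{H-1})$ of
$a$ in $\ell^2$. So $\tau(n)$ is bounded by a negative power of $n$.
Theorem~\ref{thm:2} now gives (\ref{eq:profile}) for both $d^{\rm R}$
and $d^{\rm S}$, formed with the filter $a$.

Finally, let $d'$ be the distance from uniform of any $N$ consecutive
errors of $X$. Condition on the earlier innovations as in (F2), and
apply (F1) with $q=(1-z)^r$. This gives $d'\le d^{\rm R}(N,\Delta)$.
If $N>r$, taking $r$th differences maps $U_N$ to $U_{N-r}$, and maps
the block of $X$ to $N-r$ consecutive samples of the fGn. These samples
are either stationary already, or become so when the independent
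contribution of $(W_j)_{j<0}$ is added. Such an addition cannot
increase the distance from uniform. Hence
\[
d^{\rm S}(N-r,\Delta)\le d'\le d^{\rm R}(N,\Delta).
\]
Both bounds satisfy (\ref{eq:profile}), since
$r\ee^{-\beta\lambda}\to0$. For $N\le r$ the upper bound suffices.
\end{proof}

\begin{remark}
The proofs in \cite{LLCZ} keep $\Delta$ fixed and let the time $n$
tend to infinity. Their Fourier argument, taken from \cite{CG}, extends
as follows. In the ARFIMA version with $r\ge1$, any $r$ errors at fixed
distinct offsets from $n$ become i.i.d.\ uniform in total variation as
$n\to\infty$, while $r+1$ consecutive errors do not.

Indeed, the Fourier coefficients have modulus
$\exp(-\frac\beta2\|[k(1-z)^{-\alpha-r}]_m\|^2)$, where $m-1$ is the
last time involved. A nonzero $k$ with at most $r$ terms vanishes at
$1$ to order less than $r$, by Vandermonde's determinant. So
$k(1-z)^{-\alpha-r}\notin\ell^2$, and the coefficient decreases to $0$.
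Dominated convergence in Parseval's identity gives the first claim.
The coefficient for $k=(1-z)^r$ is always at least
$\ee^{-\beta\gamma(0)/2}$, which gives the second. The cases $r=1,2$
contain Theorems 1 and 2 of \cite{LLCZ}.
\end{remark}

\section{Some Numerical Values}
\label{sec:4}

Table~\ref{tab:1} evaluates the constants of Theorem~\ref{thm:4}. It
also lists the critical length $N_*=\ee^{4\pi^2\lambda/\Delta^2}$ at
the step $\Delta=1$ used in the simulations of \cite{LLCZ}. These are
values of asymptotic formulas; we have not bounded the error in
(\ref{eq:profile}) at a given $\Delta$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$H$ & $0.2$ & $0.5$ & $0.8$ & $5/6$ & $0.9$\\ \hline
ARFIMA, $\lambda$ & 1.109 & 1 & 1.316 & 1.461 & 1.380\\
ARFIMA, $\log_{10}N_*$ & 19.0 & 17.1 & 22.6 & 25.0 & 23.7\\ \hline
Sampled, $\lambda$ & 1 & 1 & 0.969 & 0.825 & 0.518\\
Sampled, $\log_{10}N_*$ & 17.1 & 17.1 & 16.6 & 14.1 & 8.9
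\end{tabular}
\caption{The constant $\lambda$, and the critical length at $\Delta=1$.}
\label{tab:1}
\end{table}

Lemma~\ref{lem:1} does give a bound at every step, namely
$d\le\frac12(\ee^{NA_1}-1)^{1/2}$. For the ARFIMA version with
$\Delta=1$ we have $A_1<1.5\times10^{-17}$. So for every $H$, any
$10^{12}$ consecutive errors are within $0.002$ of i.i.d.\ uniform
noise in total variation. This simple bound has the prediction variance
$a_0^2$ in place of $\lambda$. It misses the true exponent for every
$H\ne\frac12$, since the elements of $\M$ are then nonconstant.

By self-similarity, Theorem~\ref{thm:4} also covers standard fBm
rounded at the times $1/N,2/N,\dots,1$. As $N\to\infty$, the critical
step is
\[
\Delta_*=2\pi N^{-H}\sqrt{\frac{\min\{1,\,4-4^H\}}{\log N}} .
\]
With step $c\Delta_*$ and fixed $c>0$, the distance of the $N$ errors
from i.i.d.\ uniform noise tends to $0$ if $c<1$ and to $1$ if $c>1$.

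\end{document}
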